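# Ecological Regression with Linear Contextual Effects in Every Moment

Claude

*Autonomous unpublished manuscript*

**Abstract:** For ecological inference in 2×2 tables, Jiang, King, Schmaltz and Tanner assume that each group's mean rate is linear in the precinct composition. They bound the one non-identified slope and suggest modeling higher moments next. We determine exactly what is gained when the same linearity is imposed on every joint moment and the composition has infinite support. The model is then a flow in the unit square, and the data identify only its divergence. Two extreme flows attain the sharp bounds simultaneously for the district parameter and for the precinct level conditional distributions. The width of the bound is an integral of minimum cuts. If the aggregate regression is linear with end values $m_0,m_1\in(0,1/2]$, the regression bound on the slope has width $m_0+m_1$, while the largest possible sharp width is exactly $2\sqrt{m_0m_1}$. For latent densities in a sufficiently large $C^s$ ball, and compositions with density bounded below on an interval, the minimax rate for estimating the sharp endpoints from $p$ precincts is $(\log p)^{-s}$.

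MSC2020 Classification Codes: 62P25, 62G05, 44A12

## 1 Introduction

Ecological inference (EI) asks what the margins of many small tables reveal about their interiors. In the usual example, each precinct reports its share of black voters and the share of the vote won by a candidate. We wish to know how each racial group voted. Duncan and Davis (1953; hereafter DD) bound the group rates by arithmetic alone. Goodman (1953) and King (1997) obtain point estimates, in their basic models, by supposing that the rates are unrelated to the racial composition.

Jiang, King, Schmaltz and Tanner (2018, 2020; hereafter JKST) take a middle course. They let the mean rates depend linearly on the composition. One slope, $w_1$, is then not identified, and their "regression bound" confines it to an interval. In their closing section they ask for precinct level bounds, and propose modeling second moments or the whole distribution of the residuals.

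We follow one version of this proposal to its end, by imposing their linearity on second moments, then on third moments, and so on. The identified sets decrease to a limit, which we compute. No valid method can exclude a point of this limit by assuming that more moments are linear.

Other work narrows the DD bound through bounded variation or sign restrictions (Manski 2018; Elzayn et al. 2026); Kuriwaki and McCartan (2026) review the field. Unit level inference has been developed under ignorability conditions (Gaillac 2024; McCartan and Kuriwaki 2025). When the rates are independent of the composition, their law is identified as in a random coefficient regression (Beran and Millar 1994; Gaillac and Gautier 2021). Our limiting model is a mixture with varying weights, as in Henry, Kitamura and Salanié (2014), but each composition reveals a different projection of the mixture. To our knowledge its identified set has not been described.

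The contributions are as follows. All assume linearity of every moment and a composition with infinite support.

1. We obtain the sharp bounds for the slope, the district parameter and the precinct level conditional distributions, in terms of minimum cuts (Propositions 4 and 5).
2. We bound the width of the identified set and, over a stated range of regression coefficients, find its exact worst case (Proposition 6). For some data laws the regression bound cannot be shortened at all. For continuous densities we also characterize point identification (Proposition 7).
3. We show that over large enough $C^s$ balls the sharp endpoints cannot be estimated faster than $(\log p)^{-s}$. This rate is attained if the composition has density bounded below on an interval (Proposition 8).

Two ideas are borrowed. That fluxes across lines determine only the divergence of a planar field is basic in vector tomography (Norton 1989; Braun and Hauck 1991). That planar flows form a lattice whose extreme elements come from shortest paths is known for networks (Hassin 1981; Khuller, Naor and Klein 1993); Strang (1983) treats continuous flows and cuts. What we add is the reduction of contextual effects to such a flow problem, and its statistical consequences.

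Section 2 sets up the models. Section 3 derives the sharp bounds on $w_1$, and Section 4 applies them. Section 5 treats estimation, and Section 6 gives examples. Sections 7 and 8 discuss limitations and open questions. Two longer proofs are in the Appendix.

## 2 A hierarchy of linear contextual models

Precinct $i$ has size $N_i>0$, black proportion $X_i\in[0,1]$, and unobserved rates $\beta_i=(\beta_i^b,\beta_i^w)$ in $S=[0,1]^2$. We observe $N_i$, $X_i$ and
$$T_i=X_i\beta_i^b+(1-X_i)\beta_i^w,\qquad i=1,\dots,p.$$
Throughout, the precincts are iid, $EN<\infty$, and **the support of $X$ is infinite**. Points of $S$ are written $z=(u,v)$, with $u$ standing for $\beta^b$. We put $t_x(z)=xu+(1-x)v$.

**Assumption $A_k$** (Linear contextual effects of order $k$, $1\le k\le\infty$.) *There are probability measures $G_0,G_1$ on $S$ such that, with $G_x=(1-x)G_0+xG_1$,*
$$E\{h(\beta)\mid X,N\}=\int h\,dG_X$$
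*for every polynomial $h$ of degree at most $k$.*

Assumption $A_1$ says that $E(\beta^b|X,N)=b_0+b_1X$ and $E(\beta^w|X,N)=w_0+w_1X$, where both lines map $[0,1]$ into $[0,1]$. This is the setting of Proposition 3 of JKST (2018). It gives
$$E(T|X,N)=w_0+c_1X+d_1X^2,\qquad c_1=b_0-w_0+w_1,\quad d_1=b_1-w_1.$$
We re-express these three identified coefficients as
$$m_0=w_0=\int v\,dG_0,\qquad m_1=w_0+c_1+d_1=\int u\,dG_1,$$
$$\kappa=2w_0+c_1=\int u\,dG_0+\int v\,dG_1.$$
The slope is $w_1=\int v\,d(G_1-G_0)$. Both terms of $\kappa$ lie in $[0,1]$, so
$$w_1\in I_{\rm reg}=[\max(0,\kappa-1)-w_0,\ \min(1,\kappa)-w_0].$$
This is the regression bound of JKST. Its width is $\min(\kappa,2-\kappa)$.

The district parameter $B=\sum N_iX_i\beta_i^b/\sum N_iX_i$ converges to
$$B_\infty=\frac{E\{NX(w_0+c_1+d_1X)\}}{E(NX)}-rw_1,\qquad r=\frac{E\{NX(1-X)\}}{E(NX)}>0. \tag{1}$$
Sharp bounds on $w_1$ therefore give sharp bounds on $B_\infty$.

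Assumption $A_\infty$ says that $\beta$ has conditional law $G_X$. We call such a pair $G=(G_0,G_1)$ a *model*. The case $G_0=G_1$ has no contextual effects and includes King's truncated normal model.

Let $P_x$ be the image of $G_x$ under $t_x$. Write $M_j(x)$ for its $j$th moment and $\sigma^2(x)$ for its variance. Each $M_j$ is a polynomial of degree at most $j+1$. Under $A_k$ we have $E(T^j|X,N)=M_j(X)$ for $j\le k$, so these polynomials are identified. Under $A_\infty$, it follows that $P_x$ is identified for every $x\in[0,1]$.

Fix the law of $(X,N,T)$, and let $I_k$ be the set of slopes compatible with it under $A_k$. Then $I_{\rm reg}\supseteq I_1\supseteq I_2\supseteq\cdots\supseteq I_\infty$.

**Proposition 1.** $\bigcap_{k<\infty}I_k=I_\infty$.

Proof: Let $w$ belong to every $I_k$. Choose a pair $G^{(k)}$ with slope $w$ that matches the first $k$ conditional moments of $T$. A subsequence converges weakly. The limit has slope $w$ and matches all conditional moments of the bounded variable $T$, hence its conditional law. Q.E.D.

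For comparison we record two elementary outer bounds. The second is a mixture bound of the kind used by Cross and Manski (2002).

**Proposition 2.** *Under $A_2$, $|w_1+d_1/2|\le2\sigma(1/2)$. Under $A_\infty$, for every real $c$,*
$$|w_1+d_1/2|\le2\int|t-c|\,dP_{1/2}(t). \tag{2}$$

Proof: We have $w_1+d_1/2=\int(t_{1/2}-c)\,d(G_1-G_0)$. The variance of an equal mixture is at least a quarter of the squared difference of the component means, which gives the first bound. The second follows from $|G_1-G_0|\le2G_{1/2}$. Q.E.D.

## 3 Sharp bounds on the slope $w_1$

### 3.1 Intuition: a model is a flow

Suppose $G_0,G_1$ have densities $g_0,g_1$. Picture a fluid in $S$ that moves right at rate $g_1$ and up at rate $g_0$. The flux across a decreasing curve $\Gamma$ is
$$\Phi_G(\Gamma)=\int_\Gamma\big(g_1\,|dv|+g_0\,|du|\big).$$
When $\Gamma$ is King's tomography line $t_x(z)=t$, this flux equals the density of $P_x$ at $t$. The data thus record fluxes across decreasing lines.

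Now consider fluid that travels up the left side of a rectangle and then along its top. Send an amount $\nu$ along the bottom and up the right side instead. No flux across a decreasing line changes, but $w_1$ falls by $\nu$ times the area of the rectangle.

The sharp bounds come from rerouting as much as possible. The amount that can be moved across a point is limited by the smallest flux across a decreasing curve through that point. We show that all these limits are reached at once.

### 3.2 Theory

Call two models *equivalent* if they give the same law of the data. Let $\mathcal K(G)$ be the set of integrable functions $\psi$ on $\mathbb R^2$ that vanish outside $S$ and satisfy, as distributions,
$$G_1^\psi:=G_1+\partial_v\psi\ge0,\qquad G_0^\psi:=G_0-\partial_u\psi\ge0. \tag{3}$$
Functions that agree almost everywhere are identified. A nonnegative distribution is a measure. Testing against a function equal to one near $S$ then shows that $G^\psi$ is a model.

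Below, a superscript $\varepsilon$ denotes convolution with a smooth probability density supported in $(-\varepsilon,\varepsilon)^2$, obtained by scaling a fixed one. We put $S_\varepsilon=[-\varepsilon,1+\varepsilon]^2$. We use one standard compactness fact (Evans and Gariepy 1992, Chapter 5): integrable functions with a common bounded support, whose first derivatives are measures of uniformly bounded total variation, form a relatively compact set in $L^1$.

**Proposition 3.** *The models equivalent to $G$ are exactly the $G^\psi$ with $\psi\in\mathcal K(G)$. Moreover,*
$$w_1(G^\psi)=w_1(G)-\int\psi .$$

Proof: For smooth $h$, (3) gives
$$\int h\,d(G_x^\psi-G_x)=\int\psi\,\{(1-x)\partial_uh-x\,\partial_vh\}\,dz. \tag{4}$$
The right side vanishes when $h$ is a function of $t_x$, so $G^\psi$ is equivalent to $G$. Taking $h=v$ with $x=0$ and $x=1$ gives the slope.

Conversely, let $G'$ be equivalent to $G$, with moment polynomials $M_j'$. Put $D_0=G_0'-G_0$, $D_1=G_1'-G_1$ and
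$$H_j(\xi)=\int(\xi\cdot z)^j\,(\xi_1\,dD_1+\xi_2\,dD_0).$$
This polynomial is homogeneous of degree $j+1$, and
$$H_j(x,1-x)=M_j'(x)-M_j(x),\qquad \xi_1\hat D_1(\xi)+\xi_2\hat D_0(\xi)=\sum_{j\ge0}\frac{\mathrm i^jH_j(\xi)}{j!}, \tag{5}$$
where a hat denotes the Fourier transform. Equivalence forces every $H_j$ to vanish. Hence $\partial_uD_1+\partial_vD_0=0$.

The smooth form $D_1^\varepsilon\,dv-D_0^\varepsilon\,du$ is therefore closed, and equals $d\psi_\varepsilon$ for some smooth $\psi_\varepsilon$. The complement of $S_\varepsilon$ is connected, so we may take $\psi_\varepsilon=0$ there. Each partial derivative of $\psi_\varepsilon$ has $L^1$ norm at most 2. Let $\psi$ be an $L^1$ limit point as $\varepsilon\to0$. It vanishes outside $S$ and satisfies $\partial_v\psi=D_1$ and $\partial_u\psi=-D_0$. Q.E.D.

Call $G$ *regular* if it has densities $g_0,g_1$ that are continuous on the closed square. A *northwest staircase* from an interior point is a path of finitely many segments, each directed up or left, that ends at its first contact with the boundary. A *southeast staircase* moves down or right instead.

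**Proposition 4.** (Minimum cut formula.) *Let $G$ be any model.*

*(a) $\mathcal K(G)$ has a greatest element $\psi^+$ and a least element $-\psi^-$. The function $\Psi=\psi^++\psi^-$ depends only on the law of the data, and*
$$I_\infty=\Big[w_1(G)-\int\psi^+,\ \ w_1(G)+\int\psi^-\Big],\qquad |I_\infty|=\int_S\Psi .$$

*(b) If $G$ is regular, then at interior points*
$$\psi^+(z)=\inf_{\Gamma\text{ northwest from }z}\Phi_G(\Gamma),\qquad \psi^-(z)=\inf_{\Gamma\text{ southeast from }z}\Phi_G(\Gamma). \tag{6}$$
*Thus $\Psi(z)$ is the infimum of the flux over all decreasing staircases that cut $S$ through $z$.*

*(c) In general, $\psi^\pm$ is the $L^1$ limit of (6) computed for $G^\varepsilon$ on $S_\varepsilon$.*

Proof: First let $G$ be regular. Define $\psi^+$ by (6), and extend $\psi^+,g_0,g_1$ by zero outside the open square. The function $\psi^+$ is bounded. It is also upper semicontinuous in the open square, because a staircase can be translated slightly, and its last segment adjusted, with little change in flux.

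For all $(u,v)\in\mathbb R^2$ and $h>0$,
$$\psi^+(u,v)\le\psi^+(u,v+h)+\int_v^{v+h}g_1(u,y)\,dy,$$
$$\psi^+(u,v)\le\psi^+(u-h,v)+\int_{u-h}^{u}g_0(y,v)\,dy.$$
Indeed, if both points are interior we concatenate paths. If only $(u,v)$ is interior we go straight to the boundary. Otherwise the left side is zero. Divide by $h$, integrate against a nonnegative test function, and let $h\to0$. This gives (3), so $\psi^+\in\mathcal K(G)$.

Now take any $\psi\in\mathcal K(G)$. Then $-\partial_v\psi^\varepsilon\le g_1^\varepsilon$ and $\partial_u\psi^\varepsilon\le g_0^\varepsilon$ everywhere. Let $\Gamma$ be a northwest staircase from $z$. Prolong its last segment by $2\varepsilon$, so that $\psi^\varepsilon$ vanishes at its end. Integrating along the path and using bounded convergence gives
$$\psi^\varepsilon(z)\le\Phi_G(\Gamma)+o(1).$$
Hence $\psi\le\psi^+$ at every interior Lebesgue point of $\psi$.

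Next let $G$ be arbitrary. The preceding argument applies to $G^\varepsilon$ on the square $S_\varepsilon$, and yields a greatest element $\psi_\varepsilon^+$. Its partial derivatives are differences of probability measures, so the family is relatively compact in $L^1$. Every limit point as $\varepsilon\to0$ belongs to $\mathcal K(G)$. If $\psi\in\mathcal K(G)$, then $\psi^\varepsilon$ satisfies (3) for $G^\varepsilon$, so $\psi^\varepsilon\le\psi_\varepsilon^+$. Every limit point is therefore the greatest element of $\mathcal K(G)$, and the whole family converges to it.

For the least element, reflect $G$ through the center of $S$ and replace $\psi(u,v)$ by $-\psi(1-u,1-v)$. This preserves (3) and exchanges the two kinds of staircase.

The formula for $I_\infty$ follows from Proposition 3 and the convexity of $\mathcal K(G)$. Finally, $\mathcal K(G^\psi)=\mathcal K(G)-\psi$, so $\Psi$ is the same for all equivalent models. Q.E.D.

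## 4 Applying the cuts to the precinct and district level parameters

### 4.1 The same two models are extreme at the precinct level

For a precinct with margins $(x,t)$, the object of interest is the conditional law of $\beta^b$. Let $F^\psi(u\mid x,t)$ be its distribution function under $G^\psi$. Write $F^+$ and $F^-$ for the cases $\psi=\psi^+$ and $\psi=-\psi^-$. Let $f_x$ be the density of the absolutely continuous part of $P_x$.

**Proposition 5.** *Let $G$ be a model, $0\le x<1$ and $\psi\in\mathcal K(G)$. For $P_x$-almost every $t$,*
$$F^+(\cdot\mid x,t)\le F^\psi(\cdot\mid x,t)\le F^-(\cdot\mid x,t).$$
*For Lebesgue almost every $(u,t)$,*
$$\{F^-(u\mid x,t)-F^+(u\mid x,t)\}\,f_x(t)=\Psi\Big(u,\frac{t-xu}{1-x}\Big). \tag{7}$$

Proof: In (4) take $h(z)=a(t_x(z))\,\phi(u)$ with $a,\phi$ smooth. Both models have the same $P_x$. Conditioning on $t$ and integrating by parts in $u$, the left side is
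$$\iint a(t)\,\phi'(u)\,(F^0-F^\psi)(u\mid x,t)\,du\,P_x(dt).$$
Since $(1-x)\,dz=du\,dt$, the right side is $\iint a(t)\phi'(u)\,\psi\,du\,dt$. As $a$ and $\phi$ are arbitrary,
$$(F^0-F^\psi)(u\mid x,t)\,du\,P_x(dt)=\psi\Big(u,\frac{t-xu}{1-x}\Big)\,du\,dt .$$
The ordering follows from $-\psi^-\le\psi\le\psi^+$ and right continuity in $u$. Taking absolutely continuous parts gives (7). Q.E.D.

Both bounds are attained by equivalent models, so they also give sharp bounds on conditional means and quantiles. By (7), the height of the band at a point is the minimum cut through that point divided by the flux across the precinct's own tomography line.

That height is at most one, so for each $x\in[0,1]$,
$$\Psi(z)\le f_x(t_x(z))\quad\text{for almost every }z. \tag{8}$$
For $x=1$, this comes from the same proof with $h=a(u)\phi(v)$.

### 4.2 How much of the regression bound can remain

By (1), the sharp district bound has width $r|I_\infty|$. Put $\bar m_j=\min(m_j,1-m_j)$ and
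$$W=\min\big\{\kappa,\ 2-\kappa,\ 2\sqrt{\bar m_0\bar m_1}\big\}.$$

**Proposition 6.** *(a) Every model satisfies $|I_\infty|\le W$ and $|I_\infty|\le\sqrt{12\,\sigma(0)\,\sigma(1)}$.*

*(b) Suppose that either*

- *(i) $m_0,m_1\in(0,1/2]$ and $\kappa\in[0,1]$, or*
- *(ii) $m_0,m_1\in[0,1]$, $\bar m_0=\bar m_1$ and $\kappa\in[0,2]$.*

*Then some model with coefficients $(m_0,m_1,\kappa)$ has $|I_\infty|=W$.*

Proof: (a) The first two terms of $W$ come from $I_\infty\subseteq I_{\rm reg}$. For $j=0,1$, let $\ell_j(y)$ be the Lebesgue measure of $\{f_j>y\}$. By (8) and Cauchy–Schwarz,
$$|I_\infty|\le\iint\min\{f_1(u),f_0(v)\}\,du\,dv=\int_0^\infty\ell_0\ell_1\,dy\le\Big(\int\ell_0^2\int\ell_1^2\Big)^{1/2}.$$
Over a subset of $[0,1]$ of measure $\ell$, the integrals of $t$ and of $1-t$ are at least $\ell^2/2$, and the integral of $(t-m_j)^2$ is at least $\ell^3/12$. Integrating over the level sets of $f_j$ gives
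$$\int\ell_j^2\le2\bar m_j,\qquad\int\ell_j^3\le12\sigma^2(j).$$
Since $\int\ell_j\le1$, Cauchy–Schwarz also gives $\int\ell_j^2\le\sqrt{12}\,\sigma(j)$. Both claims follow.

(b) Take a rectangle $R=[0,a_1]\times[0,a_0]\subseteq S$ and $\nu\in[0,1]$. Let $G_1$ be $\nu$ times length measure on the top of $R$, plus an atom of mass $1-\nu a_1$. Let $G_0$ be $\nu$ times length measure on the left side of $R$, plus an atom of mass $1-\nu a_0$. Then $\nu1_R\in\mathcal K(G)$, so $|I_\infty|\ge\nu a_0a_1$.

The three coefficients depend on different coordinates of the two atoms. By placing the atoms we can therefore obtain any values with
$$\frac{\nu a_j^2}{2}\le m_j\le1-\nu a_j+\frac{\nu a_j^2}{2},\qquad \nu a_0a_1\le\kappa\le2-\nu(a_0+a_1-a_0a_1). \tag{9}$$
The upper limits in (9) are at least $1/2$ and $1$, respectively.

In case (i), put $m=\max(m_0,m_1)$, $a_j=\sqrt{m_j/m}$ and $\nu=W/(a_0a_1)$. Then $\nu\le2m\le1$, and (9) holds. In case (ii), take $a_0=a_1=1$ and $\nu=W$, and (9) holds again. In both cases $|I_\infty|\ge W$, and (a) gives equality. Q.E.D.

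When $E(T|X)$ is linear, $\kappa=m_0+m_1$. If also $m_0,m_1\in(0,1/2]$, the worst case of $|I_\infty|/|I_{\rm reg}|$ is thus the ratio of the geometric to the arithmetic mean of $m_0$ and $m_1$.

At the other extreme, the interval can shrink to a point.

**Proposition 7.** *For a regular model, $I_\infty$ is a single point if and only if $g_0g_1\equiv0$.*

Proof: If $g_0g_1\not\equiv0$, both densities are bounded away from zero on some disc inside $S$. Staircases starting near its center have flux bounded away from zero, so $\int\Psi>0$.

Suppose $g_0g_1\equiv0$. Build a staircase with steps of length $h$, moving vertically when $g_1=0$ at the current point and horizontally otherwise. Its length is at most 2. By uniform continuity its flux tends to zero with $h$. This works in both directions, so $\psi^+=\psi^-=0$. Q.E.D.

A contextual effect strong enough to separate $G_0$ from $G_1$ is therefore identified. A regular model with no contextual effect never has an identified slope.

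## 5 The minimax rate for estimating the sharp bounds

The regression bound can be estimated at rate $p^{-1/2}$. So can the first bound of Proposition 2 when $\sigma(1/2)>0$, since it needs only an additional cubic regression of $T^2$ on $X$. The sharp bound behaves very differently.

Fix an integer $s\ge1$. Let $\mathcal H(s,K)$ consist of the models whose densities, extended by zero, are $C^s$ on $\mathbb R^2$, with all partial derivatives of orders $0,\dots,s$ bounded by $K$. Write
$$\underline w(G)=w_1(G)-\int\psi^+=\min I_\infty .$$
The set $I_\infty$ is still taken over all equivalent models, smooth or not.

**Proposition 8.** *There are constants $K_s,c_s>0$ such that the following holds for $K\ge K_s$. Suppose that the law of $X$ dominates a positive multiple of Lebesgue measure on some interval. Then, for some $C$ and all large $p$,*
$$c_s(\log p)^{-s}\ \le\ \inf_{\hat w}\ \sup_{G\in\mathcal H(s,K)}E\,|\hat w-\underline w(G)|\ \le\ C(\log p)^{-s}.$$
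*The lower bound does not need the domination condition. The same statements hold for $\max I_\infty$.*

The upper bound is proved in Appendix A and the lower bound in Appendix B. The statements for $\max I_\infty$ follow by replacing $\beta$ with $(1,1)-\beta$ and $T$ with $1-T$.

**Remark 1.** Logarithmic rates are known for random coefficient *densities* when the regressors have limited range (Hohmann and Holzmann 2016; Gaillac and Gautier 2022). In those models the mean coefficients are still estimable by least squares. Here the logarithmic rate governs the bound on a mean, even when $X$ is uniform on $[0,1]$.

**Remark 2.** Appendix B constructs $G$ and $G'$ in $\mathcal H(s,K)$ whose sample laws merge in total variation, with $\underline w(G')-\underline w(G)\ge c_s(\log p)^{-s}$. The value $\underline w(G)$ is the true slope of a model equivalent to $G$. So a confidence interval for $w_1$ with coverage $1-\alpha$ over all models must contain $\underline w(G)$ with probability at least $1-\alpha-o(1)$ under $G'$. On that event it overshoots the identified set by at least $c_s(\log p)^{-s}$.

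## 6 Analytic examples

In each example the true model has no contextual effect, so $G_0=G_1$ and $w_1=d_1=0$.

**Example 1 (no improvement).** Let $\beta^b=\beta^w$ be uniform on $[0,2\tau]$, where $0<\tau\le1/2$. Every $P_x$ is uniform on $[0,2\tau]$, and $I_{\rm reg}=[-\tau,\tau]$.

Consider instead $G_0$ uniform on the left side of $[0,2\tau]^2$ and $G_1$ uniform on its top. Given $X=x$, the outcome is uniform on $[0,2\tau(1-x)]$ with probability $1-x$, and uniform on the rest of $[0,2\tau]$ otherwise. The law of the data is unchanged, and the slope is $\tau$. Placing $G_1$ on the bottom and $G_0$ on the right side gives slope $-\tau$.

Hence $I_k=I_{\rm reg}$ for every $k\le\infty$. Since $\sigma(x)=2\tau/\sqrt{12}$, the constant 12 in Proposition 6 is best possible. When $\tau=1/2$, the two extreme models put every precinct at an end of its DD bound. In that case even the DD bound cannot be improved.

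**Example 2 (partial improvement).** Let $\beta$ be uniform on $S$. Flux is now length, so
$$\psi^+=\min(u,1-v),\qquad\psi^-=\min(1-u,v),\qquad\Psi=\min(u+v,\,2-u-v).$$
Thus $I_\infty=[-1/3,1/3]$, while $I_{\rm reg}=[-1/2,1/2]$. At $x=1/2$ we have $f_x(t)=4\min(t,1-t)$, so the band in (7) has height $1/2$ across the DD interval. The sharp bound on $E(\beta^b\mid X=1/2,T=t)$ is exactly half as wide as that interval.

**Example 3 (large improvement).** Let $\beta$ have a $C^1$ density $g$ that is radially nonincreasing about $z^*=(u^*,v^*)$ and supported on a disc contained in $S$. Then
$$I_\infty=\big[-\sqrt2\,E|\beta^b-u^*|,\ \sqrt2\,E|\beta^b-u^*|\big]. \tag{10}$$

By rotational symmetry, the interval in (10) is the outer bound (2) with $c=(u^*+v^*)/2$. To attain it, let $L$ be the line $u+v=2c$ and set
$$\psi(u,v)=\int_v^\infty g(u,y)\,dy\ \text{ above }L,\qquad\psi(u,v)=\int_{-\infty}^ug(y,v)\,dy\ \text{ below }L.$$
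Reflection in $L$ shows that the two expressions agree on $L$. So $\psi$ is Lipschitz, and it vanishes outside the axis-parallel square circumscribing the disc. Above $L$,
$$g+\partial_v\psi=0,\qquad g-\partial_u\psi=-\int_v^\infty(\partial_ug+\partial_vg)(u,y)\,dy\ge0.$$
Below $L$, similarly, $g-\partial_u\psi=0$ and $g+\partial_v\psi\ge0$. Thus $\psi\in\mathcal K(G)$. The measures $G_1^\psi$ and $G_0^\psi$ lie on opposite sides of $L$, which gives equality in (2). Reflection through $z^*$ gives the other endpoint.

For a polarized district, take $z^*=(0.8,0.3)$ and $g(z)\propto(1-25|z-z^*|^2)_+^2$. Then $\beta^b$ has variance $1/200$ and mean absolute deviation $32/(175\pi)$.

| Moments assumed linear | Bound on $w_1$ | Width |
|---|---|---|
| First (regression bound) | $[-0.2,\ 0.7]$ | 0.900 |
| First and second (Proposition 2) | $[-0.1,\ 0.1]$ | 0.200 |
| All (sharp) | $[-0.0823,\ 0.0823]$ | 0.165 |

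Here the second moment bound already captures most of the possible gain.

## 7 Generality and limitations

The inner bounds apply to any set of assumptions implied by $A_\infty$, since the resulting identified set contains $I_\infty$. One such set is $A_1$ together with a conditional covariance matrix that is quadratic in $X$. The results do not cover restrictions of a different kind, such as a constant residual variance or a parametric family.

Using $I_\infty$ as an outer bound requires $A_\infty$ itself, which is much stronger than the assumption of JKST. It describes a context that changes the mix of two kinds of precinct. It excludes, for instance, rates that are nonconstant deterministic linear functions of $X$. Like King's model, it ignores the rounding imposed by finite precinct sizes. We also require $G_x$ to be a probability measure for all $x\in[0,1]$, which is an extrapolation when $X$ has a narrow range.

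The constant in our minimax lower bound is small, so the result says little about any particular sample size. The estimator in Appendix A serves only to establish the rate. We have not analyzed real data.

## 8 Discussion

Extending linear contextual effects from means to all moments can identify the district parameter, leave the regression bound unchanged, or do something in between. The function $\Psi$ decides which case holds, and it also gives the precinct level answer.

Two questions remain. The first is how quickly $I_k$ approaches $I_\infty$. This matters because Proposition 8 and Example 3 both favor using only a few moments in practice. The second concerns three or more groups. Our construction of two simultaneously extreme models relies on the scalar function $\psi$, which is special to the plane.

## Appendix A: The upper bound in Proposition 8

Let $\mu$ be the law of $X$. Constants $C$ depend only on $s$, $K$ and $\mu$. For two laws of $(X,T)$, define
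$${\rm dist}(\Pi,\Pi')=\sup_{i,j\ge0}\Big|\int x^it^j\,d(\Pi-\Pi')\Big|.$$
Let $\Pi$ be generated by $(\mu,G)$ and $\Pi'$ by $(\mu',G')$, where $G,G'\in\mathcal H(s,K)$ and $\mu'$ is any law on $[0,1]$. We show that for $0<\delta\le1$,
$${\rm dist}(\Pi,\Pi')\le\delta\quad\Longrightarrow\quad|\underline w(G')-\underline w(G)|\le C\{\log(e/\delta)\}^{-s}. \tag{11}$$

*Step 1: the divergences are close at low frequencies.* For a polynomial $q$, let $\|q\|$ be the sum of the absolute values of its coefficients. Expand $q$ in Legendre polynomials on the interval where $\mu$ dominates Lebesgue measure. Their coefficients grow at most exponentially in the degree. So for some $\Lambda\ge1$,
$$\|q\|\le\Lambda^{n+1}\|q\|_{L^2(\mu)}\qquad\text{whenever }\deg q\le n.$$

Put $q_j=M_j'-M_j$. From
$$M_j'(x)=\int\{v+x(u-v)\}^j\,\{dG_0'+x\,d(G_1'-G_0')\}$$
we get $\|M_j'\|\le3\cdot2^j$. Hence, for all $i\ge0$,
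$$\Big|\int x^iq_j\,d\mu\Big|\le\Big|\int x^iM_j'\,d(\mu-\mu')\Big|+\delta\le2^{j+2}\delta.$$
It follows that $\|q_j\|_{L^2(\mu)}^2\le2^{j+2}\delta\|q_j\|$, and so
$$\|q_j\|\le(2\Lambda^2)^{j+2}\delta.$$
In particular, $|w_0(G')-w_0(G)|=|q_1(0)|\le C\delta$.

Define $D_0,D_1,H_j$ as in the proof of Proposition 3; the identities (5) hold for any two models. If $q_j(x)=\sum_iq_{ji}x^i$, homogeneity gives $H_j(\xi)=\sum_iq_{ji}\,\xi_1^i(\xi_1+\xi_2)^{j+1-i}$. Thus $|H_j(\xi)|\le\|q_j\|(2|\xi|)^{j+1}$. Summing the series in (5) gives, for a constant $C_0$,
$$|\xi_1\hat D_1(\xi)+\xi_2\hat D_0(\xi)|\le C\delta e^{C_0|\xi|}. \tag{12}$$

*Step 2: smoothing.* Take a real Schwartz function $\zeta$ whose Fourier transform equals one near the origin and vanishes outside the unit disc. Let $\tilde D_j$ be the convolution of $D_j$ with $\lambda^2\zeta(\lambda\,\cdot)$. All moments of $\zeta$ of positive order vanish, so Taylor's formula gives the first inequality below. Fourier inversion and (12) give the second:
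$$\|D_j-\tilde D_j\|_\infty\le C\lambda^{-s},\qquad\|\partial_u\tilde D_1+\partial_v\tilde D_0\|_\infty\le C\lambda^2\delta e^{C_0\lambda}. \tag{13}$$
With $\lambda=\log(e/\delta)/(2C_0)$, both are at most $C\lambda^{-s}$.

*Step 3: comparing cuts.* The densities vanish on the boundary of $S$. We may therefore continue every northwest staircase along the boundary to the corner $(0,1)$ without changing its flux. Let $V_z$ be the one that goes straight up from $z$ and then left. By Fubini,
$$\int_S\Phi_G(V_z)\,dz=\int v\,dG_1=w_0+w_1.$$
Proposition 4 then gives
$$\underline w(G)=-w_0(G)+\int_S\ \sup_{\Gamma\text{ northwest from }z}\{\Phi_G(V_z)-\Phi_G(\Gamma)\}\,dz.$$

Replacing $G$ by $G'$ changes the term in braces by the integral of $D_1\,dv-D_0\,du$ around the closed path $V_z-\Gamma$. This path has length at most 4 and bounds a subset of $S$. Replace $D$ by $\tilde D$, using the first bound in (13). Then apply Green's theorem and the second bound. The change is at most $C\lambda^{-s}$, uniformly in $z$ and $\Gamma$. This proves (11).

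*Step 4: the estimator.* Let $\hat\Pi$ be the empirical law of $(X,T)$. On $[0,1]^2$, each $x^it^j$ is a mixture of indicators of upper quadrants. The uniform distance between a bivariate distribution function and its empirical version has expectation $O(p^{-1/2})$, uniformly over distributions (Kiefer 1961). Hence $E\,{\rm dist}(\hat\Pi,\Pi)\le Cp^{-1/2}$.

Moment arrays extend continuously to the compact space $(\mathbb N\cup\{\infty\})^2$, so the metric ${\rm dist}$ is separable. Fix a sequence of pairs $(\mu',G')$, with $G'\in\mathcal H(s,K)$, whose laws are dense among all such laws. Choose the first pair whose distance to $\hat\Pi$ is within $p^{-1/2}$ of the infimum, and set $\hat w=\underline w(G')$. Then
$${\rm dist}(\Pi',\Pi)\le2\,{\rm dist}(\hat\Pi,\Pi)+p^{-1/2}.$$
This exceeds $p^{-1/4}$ with probability $O(p^{-1/4})$. Since slopes lie in $[-1,1]$, (11) gives the upper bound. Q.E.D.

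## Appendix B: The lower bound in Proposition 8

We add an oscillation that averages out along every tomography line but that a staircase can exploit. Use the coordinates $y_1=v-u$ and $y_2=u+v-1$, in which $S=\{|y_1|+|y_2|\le1\}$. Along a northwest staircase, $y_1$ increases at unit speed. The coordinate $y_2$ increases at unit speed on upward segments and decreases at unit speed on leftward ones.

*Step 1: three models.* Let $G$ have $g_0=g_1=g=\chi_1(y_1)\chi_2(y_2)$, where $\chi_1,\chi_2$ are smooth and nonnegative and:

- $\chi_2$ is supported in $[-3/4,3/4]$ and equals one on $[-1/2,1/2]$;
- $\chi_1$ is supported in $[-1/8,1/8]$, is positive on $[-1/16,1/16]$, and is scaled so that $g$ is a density.

Fix $\epsilon_0\in(0,1]$ with $\chi_1\ge\epsilon_0$ on $[-1/16,1/16]$. For $p\ge2$, put
$$n=s+\lceil\log p\rceil,\qquad\lambda=512n,\qquad\epsilon=\epsilon_0\lambda^{-s}.$$

We use a standard cutoff (Hörmander 1983, Chapter 1). Let $\eta$ be the indicator of $[-3/64,3/64]$ convolved with $n$ uniform densities on $[-1/(64n),1/(64n)]$. Then $\eta$ is even, takes values in $[0,1]$, equals one on $[-1/32,1/32]$, and vanishes outside $[-1/16,1/16]$. It is $C^{n-1}$ with a bounded weak $n$th derivative. Differentiating one uniform factor at a time gives $|\eta^{(j)}|\le(64n)^j$ for $j\le n$.

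Define
$$\Delta=\epsilon\,\eta(y_1)\,\eta(y_2)\sin(\lambda y_1),$$
and let $G^{(\pm)}$ have densities $g_1=g\pm\Delta$ and $g_0=g\mp\Delta$. These are probability densities, because $|\Delta|\le g$ and $\Delta$ is odd in $y_1$. The derivatives of $\Delta$ in $(u,v)$ of order $j\le s$ are bounded by $\epsilon(128n+\lambda)^j\le2^s$. So all three models lie in $\mathcal H(s,K_s)$, for a constant $K_s$ not depending on $p$.

*Step 2: the data cannot tell them apart.* On the line $t_x(z)=t$ we have $y_2=2t-1+(2x-1)y_1$. Also $du\,dv=dt\,dy_1$. Passing from $G$ to $G^{(\pm)}$ therefore changes $f_x(t)$ by
$$\pm(2x-1)\,\epsilon\int\eta(y)\,\eta\{2t-1+(2x-1)y\}\sin(\lambda y)\,dy.$$
Integrate by parts $n$ times. Since $|2x-1|\le1$, the change is at most $(128n/\lambda)^n=4^{-n}$ in absolute value, for all $x$ and $t$. Whatever the law of $(X,N)$, the total variation distance between the laws of the full samples is at most $p\,4^{-n}$, which tends to zero.

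*Step 3: the sharp endpoints differ.* By (6), $\psi^+(z)$ is an infimum of linear functions of the model. Hence, everywhere in the open square,
$$\psi^+_{G^{(+)}}+\psi^+_{G^{(-)}}\le2\psi^+_G. \tag{14}$$

Let $Z=\{-1/32\le y_1\le0,\ |y_2|\le1/64\}$, which has area $2^{-11}$ in the $(u,v)$ plane. A northwest staircase from $z\in Z$ satisfies $|y_2|<1/2$ until $y_1$ reaches $1/8$. Under $G$, all such staircases therefore have the same flux, $\int_{y_1(z)}^{1/8}\chi_1$.

Under $G^{(\pm)}$, choose the staircase that goes up where $\pm\sin(\lambda y_1)<0$ and left elsewhere. Its flux is smaller by $\int|\Delta|\,dy_1$, taken along the path. Its direction alternates with half-period $\pi/\lambda<1/64$, so it stays in $|y_2|\le1/32$, where $\eta(y_2)=1$. The saving is thus at least
$$\epsilon\int_0^{1/32}\sin^2(\lambda y)\,dy\ge\epsilon\Big(\frac1{64}-\frac1{4\lambda}\Big)\ge\frac{\epsilon}{128}.$$
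On $Z$, the gap in (14) is therefore at least $\epsilon/64$.

The slope is linear in the model, so $w_1(G^{(+)})+w_1(G^{(-)})=2w_1(G)$. Integrating (14) gives
$$\underline w(G^{(+)})+\underline w(G^{(-)})-2\underline w(G)\ge2^{-17}\epsilon.$$
Hence one of the two perturbed models, call it $G'$, has $\underline w(G')-\underline w(G)\ge2^{-18}\epsilon$.

*Step 4: conclusion.* For any estimator, $|\hat w-\underline w(G)|+|\hat w-\underline w(G')|\ge2^{-18}\epsilon$. Integrate this against the minimum of the two sample laws, which has mass at least $1-p\,4^{-n}$. The larger of the two risks is then at least
$$2^{-19}\epsilon\,(1-p\,4^{-n}).$$
Since $\epsilon=\epsilon_0(512n)^{-s}$, this is at least $c_s(\log p)^{-s}$ for large $p$. Q.E.D.
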